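\documentclass[reqno, 12pt]{amsart}
\usepackage{times}
\usepackage{natbib}
\usepackage{amsmath, amssymb, amsthm}

\def\M{\mathbb M}
\def\X{\mathcal X}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}

\title[Consistency of threshold estimation]{An elementary consistency proof for $p$-value based threshold estimation in dose-response and regression settings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof that the $p$-value based estimator of Mallik, Sen, Banerjee and Michailidis consistently locates the point where a regression function leaves its baseline. Both of their sampling schemes are covered, under the original assumptions. The proof rests on two observations. The criterion is a difference of two monotone functions, so it has to be examined at only finitely many points. The mean of a null $p$-value is close to $1/2$ because the signs of the errors can be reversed, one at a time, at negligible cost. No empirical process theory, tightness argument, argmax theorem or central limit theorem is needed.
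\end{abstract}

\maketitle

\section{Introduction}

A drug or a toxin often has no effect until its dose passes a certain level, and that level is what the experimenter wants to know \citep{C87, TL02}. In regression terms, a function $\mu$ on $[0,1]$ equals a constant $\tau_0$ up to a threshold $d^0$ and exceeds it afterwards. The departure may be arbitrarily gentle, which makes $d^0$ hard to read off an estimate of $\mu$.

\citet{SBM10} proposed to test $\mu(x)=\tau_0$ at every design point and to fit a step function to the resulting $p$-values, whose means approach $1/2$ before the threshold and $0$ after it. \citet{MSBM11} developed the method both for replicated responses and, through kernel smoothing, for ordinary regression data. Their main result, Theorems 1 and 2 of that paper, is that the location of the fitted step is consistent for $d^0$.

Their proof for replicated responses introduces an intermediate population maximizer for each number of replicates and shows that these maximizers are uniformly well separated. It then invokes a Glivenko--Cantelli theorem that is uniform in the underlying distribution \citep[Theorem 2.8.1]{VW96}. Their proof for kernel smoothing takes the joint asymptotic normality of the Nadaraya--Watson estimator from \citet{B87}, establishes tightness in $D[0,1]$ by a criterion of \citet{B68}, and ends with the argmax continuous mapping theorem.

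Later work has gone in other directions. \citet{MBS13} derive rates and limit laws when $\mu$ has a cusp at $d^0$. \citet{MBW13} treat convex baseline regions in the plane, again through uniform convergence and normal approximation. \citet{HNS26} estimate the same threshold by other procedures, starting from a uniform bound on their criterion.

This paper proves the two consistency theorems using only Markov's inequality, the weak law of large numbers and dominated convergence, together with calculus. Monotonicity reduces the problem to the convergence of a single average of $p$-values (Lemma~\ref{lm:mono}). To find its limit, we compare each null statistic with its own negative rather than with a normal variable (Lemma~\ref{lm:sign}), so no limiting variance or distribution has to be found. In the smoothed case we condition on the design and discard distant observations. Well separated $p$-values then become exactly independent, and no joint limit theorem is required.

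The devices themselves have classical sources. The use of monotonicity comes from the usual proof of the Glivenko--Cantelli theorem \citep[Theorem 19.1]{V98}, and the finite covering from \citet{W49}. The sign reversal is an instance of the replacement method of \citet{L22}; see \citet{C21} for an exposition. In the present framework, \citet{MBW13} use brackets of a similar form in an entropy bound, and exploit finite-range dependence for a fixed design and a compactly supported kernel. Our contribution is to show that these elementary devices give the full result on their own.

\section{Formulation and Results}

\subsection{Problem Formulation}\label{sec:model}

We work in the model of \citet{MSBM11}. The data are
\[
Y_{ij}=\mu(X_i)+\epsilon_{ij}\qquad (i=1,\ldots,n;\ j=1,\ldots,m),
\]
where $\mu$ is continuous on $[0,1]$ and, for some $d^0\in(0,1)$ and real $\tau_0$,
\[
\mu(x)=\tau_0\quad (x\le d^0),\qquad \mu(x)>\tau_0\quad (x>d^0).
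\]
The design $\X=(X_1,\ldots,X_n)$ is a random sample from a continuous, positive density $f$ on $[0,1]$, with distribution function $F$. Given $\X$, the errors are independent, and $\epsilon_{ij}$ has the law of a generic error $\epsilon$ given $X=X_i$. For every $x$, we have $E(\epsilon\mid X=x)=0$ and $0<\sigma^2(x)=E(\epsilon^2\mid X=x)<\infty$. Averages over the $m$ replicates at $X_i$ are written $\bar Y_i$ and $\bar\epsilon_i$.

From $p$-values $p_1,\ldots,p_n\in[0,1]$, form the criterion
\begin{equation}\label{eq:crit}
\M(d)=\frac1n\sum_{i:X_i\le d}\Bigl(p_i-\frac14\Bigr)\qquad (0\le d\le1).
\end{equation}
Maximizing it is the same as fitting $x\mapsto\frac12 1(x\le d)$ to the $p$-values by least squares. The estimator $\hat d$ is any maximizer of $\M$. The two settings differ in how the $p_i$ are built from the data and from an estimator $\hat\tau$ of $\tau_0$. This estimator may depend on the same data in any way.

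\subsection{Dose-Response Setting (Method 1)}

With many replicates, each $p$-value is based on the mean response at one dose:
\begin{equation}\label{eq:p1}
p_i=1-\Phi\{m^{1/2}(\bar Y_i-\hat\tau)\},
\end{equation}
where $\Phi$ is the standard normal distribution function. No relation between $m$ and $n$ is imposed.

\begin{theorem}\label{th:one}
Let $\hat d$ maximize \eqref{eq:crit} with the $p$-values \eqref{eq:p1}, and let $\min(m,n)\to\infty$. If $m^{1/2}(\hat\tau-\tau_0)=o_p(1)$, then $\hat d-d^0=o_p(1)$.
\end{theorem}

\subsection{Standard Regression Setting (Method 2)}

Now let $m$ be fixed. Take a symmetric probability density $K$ and a bandwidth $h=cn^{-\beta}$, where $c>0$ and $0<\beta<1$. Put
\[
\hat f(x)=\frac1{nh}\sum_{k=1}^nK\Bigl(\frac{x-X_k}{h}\Bigr),\qquad
\hat r(x)=\frac1{nh}\sum_{k=1}^nK\Bigl(\frac{x-X_k}{h}\Bigr)\bar Y_k,
\]
and let $\hat\mu=\hat r/\hat f$, with any fixed value assigned where $\hat f=0$. The $p$-values are
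\begin{equation}\label{eq:p2}
p_i=1-\Phi[(nh)^{1/2}\{\hat\mu(X_i)-\hat\tau\}].
\end{equation}
The further conditions of \citet{MSBM11} are as follows.
\begin{enumerate}
\item[(a)] Both $\sigma^2(x)$ and $E(|\epsilon|^{2+\eta}\mid X=x)$, for some $\eta>0$, are continuous on $[0,1]$.
\item[(b)] The kernel is square integrable, and there are $C,D,\alpha>0$ such that $\int_{|u|>t}K(u)\,du\le C\exp(-Dt^\alpha)$ for all large $t$.
\end{enumerate}
The tail bound holds trivially when $K$ has compact support. The kernel need not be bounded.

\begin{theorem}\label{th:two}
Assume (a) and (b). Let $\hat d$ maximize \eqref{eq:crit} with the $p$-values \eqref{eq:p2}, and let $n\to\infty$. If $(nh)^{1/2}(\hat\tau-\tau_0)=o_p(1)$, then $\hat d-d^0=o_p(1)$.
\end{theorem}

\begin{remark}
The proofs, given in the Appendix, use less than is assumed. In Theorem~\ref{th:one}, continuity of $\mu$ can be replaced by measurability. In Theorem~\ref{th:two}, it can be replaced by boundedness and continuity almost everywhere, since a null set of points $x$ may be ignored in Lemma~\ref{lm:kernel}. The errors need not have a density. Thus the discontinuous regression functions and discrete responses discussed by \citet{MSBM11} are covered. Condition (a) enters only through the boundedness of the moments, and neither the positivity of $\sigma^2$ nor the symmetry of $K$ is used.
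\end{remark}

\section{Concluding Discussion}

The argument isolates three reasons for consistency. Beyond the threshold the test statistics diverge. Before it they are nearly symmetric about zero. Statistics at well separated points are nearly independent. The shape of the null distribution plays no further role, and Remark~\ref{rm:heavy} shows that Theorem~\ref{th:one} even survives some errors of infinite variance.

We have dealt only with the two consistency theorems for $\hat d$. Theorem 3 of \citet{MSBM11}, which exhibits one estimator $\hat\tau$ meeting the hypothesis of Theorem~\ref{th:one}, is a separate statement and is neither used nor reproved here. Nor do we treat the variants with estimated variances or dependent errors that they outline.

\appendix
\section*{Appendix}
\subsection*{Proofs}

Subtracting $\tau_0$ from the responses and from $\hat\tau$, we may take $\tau_0=0$. In Method 1 let $s=m^{1/2}$ and $T_i=s\bar Y_i$. In Method 2 let $s=(nh)^{1/2}$ and $T_i=s\hat\mu(X_i)$. In both cases $s\to\infty$, $s\hat\tau=o_p(1)$ and $p_i=\Phi(s\hat\tau-T_i)$. Write $F_n$ for the empirical distribution function of the design and $a\wedge b$ for $\min(a,b)$. The first two lemmas serve both settings.

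\begin{lemma}\label{lm:mono}
Suppose that, for each fixed $d\in[0,1]$,
\begin{equation}\label{eq:goal}
\frac1n\sum_{i:X_i\le d}\Phi(-T_i)\to\frac12F(d\wedge d^0)\quad\text{in probability.}
\end{equation}
Then $\hat d\to d^0$ in probability.
\end{lemma}

\begin{proof}
Since $|p_i-\Phi(-T_i)|\le s|\hat\tau|$ for all $i$, the average $G(d)=n^{-1}\sum_{i:X_i\le d}p_i$ has the same limit. Also $4\M=4G-F_n$, where $G$ and $F_n$ are nondecreasing.

If $t\ne d^0$, then $2F(t\wedge d^0)-F(t)<F(d^0)$, because $F$ is strictly increasing. By continuity, $t$ has a neighborhood $[a,b]$, relative to $[0,1]$, with $2F(b\wedge d^0)-F(a)<F(d^0)$. If $\hat d\in[a,b]$, then
\[
4\M(d^0)\le4\M(\hat d)\le4G(b)-F_n(a).
\]
In probability, the left side tends to $F(d^0)$ and the right side to the smaller number $2F(b\wedge d^0)-F(a)$. Hence $P(\hat d\in[a,b])\to0$. For any $\gamma>0$, finitely many such neighborhoods cover the compact set $\{t\in[0,1]:|t-d^0|\ge\gamma\}$.
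\end{proof}

Let $\rho(t)=\min(|t|,|t|^3)$, so that $\rho(t)\le|t|^\kappa$ whenever $1\le\kappa\le3$.

\begin{lemma}\label{lm:sign}
If $S=\sum_j\xi_j$ is a finite sum of independent variables with mean zero, then
\[
\bigl|E\,\Phi(-S)-\tfrac12\bigr|\le\sum_jE\rho(\xi_j).
\]
\end{lemma}

\begin{proof}
As $0\le\Phi'\le1/2$ and $|\Phi'''|\le1$, the mean value theorem and Taylor's formula give
\[
|\Phi(u+t)-\Phi(u-t)-2t\Phi'(u)|\le\rho(t).
\]
Reverse the signs of the summands in turn. With $U_j=\sum_{k<j}\xi_k-\sum_{k>j}\xi_k$, this gives the telescoping sum
\[
1-2\Phi(-S)=\Phi(S)-\Phi(-S)=\sum_j\{\Phi(U_j+\xi_j)-\Phi(U_j-\xi_j)\}.
\]
The $j$th term is within $\rho(\xi_j)$ of $2\xi_j\Phi'(U_j)$, which has mean zero because $\xi_j$ is independent of $U_j$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:one}]
Let $\nu_m(x)=E\{\Phi(-T_1)\mid X_1=x\}$. For $x>d^0$, the weak law of large numbers gives $\bar Y_1\to\mu(x)>0$ in probability given $X_1=x$, so $\nu_m(x)\to0$. For $x\le d^0$, Lemma~\ref{lm:sign} with $\xi_j=\epsilon_{1j}/s$ and dominated convergence give
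\begin{equation}\label{eq:null}
\begin{split}
|\nu_m(x)-\tfrac12|&\le s^2E\{\rho(\epsilon/s)\mid X=x\}\\
&\le E\{\min(\epsilon^2,|\epsilon|^3/s)\mid X=x\}\to0.
\end{split}
\end{equation}
The left side of \eqref{eq:goal} therefore has mean $\int_0^d\nu_m(x)f(x)\,dx\to F(d\wedge d^0)/2$. It is an average of $n$ independent variables in $[0,1]$, so its variance is at most $1/n$ for every $m$. Thus \eqref{eq:goal} holds, and Lemma~\ref{lm:mono} applies.
\end{proof}

\begin{remark}\label{rm:heavy}
Finite variance can be weakened here to $t^2P(|\epsilon|>t\mid X=x)\to0$ as $t\to\infty$. Indeed, the first bound in \eqref{eq:null} equals $\int_0^\infty\rho'(t)\,s^2P(|\epsilon|>st\mid X=x)\,dt$. The integrand tends to zero and is dominated by a multiple of the integrable function $\rho'(t)/t^2$.
\end{remark}

In Method 2, define the weights $w_{ik}=K\{(X_i-X_k)/h\}/\{s\hat f(X_i)\}$, with $0/0=0$. They depend only on $\X$, and $T_i=\sum_kw_{ik}\bar Y_k$ when $\hat f(X_i)>0$. Keeping only the nearby errors, set
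\[
S_i=\sum_{k:|X_k-X_i|\le h^{1/2}}w_{ik}\bar\epsilon_k,\qquad q_i=\Phi(-S_i)\,1(X_i\le d^0).
\]

\begin{lemma}\label{lm:kernel}
Under the assumptions of Theorem~\ref{th:two}, both $\Phi(-T_1)-q_1$ and $E(q_1\mid\X)-\frac12 1(X_1\le d^0)$ tend to zero in $L_1$.
\end{lemma}

\begin{proof}
Both variables are bounded, so it suffices to prove convergence in probability given $X_1=x$, for each $x\in(0,1)$ other than $d^0$. We condition on $X_1=x$ throughout, and write $C$ for constants that may depend on $x$ but not on $n$. By (a) and Jensen's inequality, $E(|\bar\epsilon_k|^{2+\eta}\mid\X)\le C$ for some $\eta\in(0,1]$, and hence $E(\bar Y_k^2\mid\X)\le C$.

Put $V_k=(x-X_k)/h$ and extend $f$ by zero. For $g\ge0$, a change of variables gives
\begin{equation}\label{eq:count}
\frac1{s^2}\,E\sum_{k=1}^ng(V_k)=\frac{g(0)}{s^2}+\frac{n-1}{n}\int g(u)f(x-hu)\,du.
\end{equation}
Taking $g=K$ shows that $E\hat f(x)\to f(x)$, and the same substitution shows that $E\hat r(x)\to\mu(x)f(x)$. Both estimators are sums of independent terms, so taking $g=K^2$ bounds their variances by $C/s^2$. Hence $\hat f(x)\to f(x)$ and $\hat\mu(x)\to\mu(x)$ in probability. If $x>d^0$, then $T_1\to\infty$ in probability and $q_1=0$, which settles this case.

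Let $x<d^0$, and take $n$ so large that $x+h^{1/2}<d^0$. The event $A=\{\hat f(x)\ge f(x)/2\}$ has probability tending to one. On $A$ we have $w_{1k}\le CK(V_k)/s$, and $T_1-S_1$ is the sum of $w_{1k}\bar Y_k$ over those $k$ with $|V_k|>h^{-1/2}$. By \eqref{eq:count} and (b),
\[
E(|T_1-S_1|1_A)\le Cs\int_{|u|>h^{-1/2}}K(u)\,du\to0,
\]
since $s$ and $h^{-1/2}$ both grow like positive powers of $n$. This proves the first assertion.

For the second, Lemma~\ref{lm:sign}, applied given $\X$, shows that
\[
|E(q_1\mid\X)-\tfrac12|\le\sum_kE\{\rho(w_{1k}\bar\epsilon_k)\mid\X\}\le C\sum_kw_{1k}^2\min(1,w_{1k}^\eta).
\]
By \eqref{eq:count}, the expectation of the last expression over $A$ is at most
\[
\frac{CK^2(0)}{s^2}+C\int K^2(u)\min\bigl[1,\{K(u)/s\}^\eta\bigr]\,du,
\]
which tends to zero by dominated convergence.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:two}]
Fix $d$ and let $Q=n^{-1}\sum_{i:X_i\le d}q_i$. By symmetry, the $L_1$ norms in Lemma~\ref{lm:kernel} are unchanged when the index $1$ is replaced by $i$. Hence the left side of \eqref{eq:goal} equals $Q+o_p(1)$, and
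\[
E(Q\mid\X)=\tfrac12F_n(d\wedge d^0)+o_p(1)=\tfrac12F(d\wedge d^0)+o_p(1).
\]
If $|X_i-X_k|>2h^{1/2}$, then $q_i$ and $q_k$ involve disjoint sets of errors, so they are independent given $\X$. Every other conditional covariance is at most $1$. Therefore
\[
E\bigl[\{Q-E(Q\mid\X)\}^2\bigr]\le\frac1n+P(|X_1-X_2|\le2h^{1/2})\to0.
\]
Thus \eqref{eq:goal} holds, and Lemma~\ref{lm:mono} applies.
\end{proof}

\end{document}
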